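# Simplicial Loss Functions by Completing a Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns a theorem of Nie and Zhong: the quartic loss function for the vertices of a standard simplex has no spurious minimizers. We prove it by completing one square in the gradient, which puts every critical point on a coordinate axis and leaves a problem in one variable. The argument also lists all critical points and passes directly to transformed loss functions. We include direct proofs of the two companion theorems, on loss functions of minimum degree and on sets given by noisy samples.

## 1. Introduction

This note concerns the local minimizers of loss functions. A *loss function* for a set $S\subseteq\mathbb R^n$ is a function whose set of global minimizers is $S$. A local minimizer is *spurious* if it is not global. The question we address is: why does the natural loss function for a simplex have no spurious minimizers? For nonzero real numbers $a_1,\dots,a_n$, the vertex set $\{0,a_1e_1,\dots,a_ne_n\}$ is the zero set of

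$$
f(x)=\sum_{i=1}^n x_i^2(x_i-a_i)^2+\sum_{1\le i<j\le n}x_i^2x_j^2. \tag{1.1}
$$

Nie and Zhong [7, Theorem 4.1] proved that all local minimizers of $f$ are zeros of $f$. We regard this as the main theorem of [7], since all loss functions without spurious minimizers in that paper are derived from it.

The function (1.1) comes from generating polynomials, which Nie [6] introduced for tensor decomposition. These are closely related to border bases, for which we refer to [3, 8]. Border bases of perturbed point sets are studied in [1]. Polynomials with prescribed local minimizers and no other critical points are constructed in [9], where the minimizers need not be global. Forms without spurious minimizers on the sphere are studied in [4].

### Contributions

The only earlier proof of the main theorem known to us is the one in [7]. At a local minimizer $z$ with $z_i\ne0$, it solves the $i$th stationarity equation by the quadratic formula. It then uses the second order condition to select a root, according to the sign of $a_i$, and deduces $|z_i|\ge 3|a_i|/4$. Finally, it combines these bounds with two discriminant inequalities to exclude a second nonzero entry.

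We keep from [7] the plan of excluding two nonzero entries, and we replace all of these steps by the identity

$$
(t-a)(2t-a)=\big(\tfrac32t-a\big)^2-\tfrac14t^2. \tag{1.2}
$$

The parameter $a$ occurs only inside a square, so it can be discarded. It follows that if two entries of a point are nonzero, the partial derivative of $f$ in the smaller one cannot vanish. No Hessian, root formula, sign distinction or comparison of the $a_i$ is needed.

The note contains the following.

- We prove the main theorem for all $n$ and all nonzero $a_i$. The proof also shows that $f$ has exactly $2n+1$ critical points. The transformed versions [7, Theorems 4.2, 4.3] follow because surjective affine maps are open.
- We prove the minimum degree theorem [7, Theorem 3.3] by one induction. This is the classical border division argument, with the degrees recorded.
- We prove the approximation theorem [7, Theorem 5.2], with an error bound that is linear in the noise level and independent of the sample size.

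No result of [7] is assumed. Section 2 fixes notation. Section 3 proves the main theorem and its consequences. Sections 4 and 5 treat the two companion theorems, and Section 3 does not depend on them.

## 2. Preliminaries

### Notation

Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $e_1,e_2,\dots$ are the standard unit vectors. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The closed ball with center $u$ and radius $\epsilon$ is $B(u,\epsilon)$. The transpose of $A$ is $A^T$, and its conjugate transpose is $A^{\mathtt H}$. The polynomials of degree at most $d$ form the space $\mathbb F[x]_d$.

For a set $S=\{u_1,\dots,u_k\}\subseteq\mathbb F^n$ of $k$ points, let $\mathbb B_0$ consist of the first $k$ exponents in the graded lexicographic list $0,e_1,\dots,e_n,2e_1,e_1+e_2,\dots$. Its border is

$$
\mathbb B_1=\{\beta+e_i:\ \beta\in\mathbb B_0,\ 1\le i\le n\}\setminus\mathbb B_0 .
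$$

Since the list is ordered by degree,

$$
|\beta|\le|\alpha|\qquad\text{whenever }\beta\in\mathbb B_0,\ \alpha\in\mathbb N^n\setminus\mathbb B_0. \tag{2.1}
$$

For $l=0,1$, the column vector of monomials $x^\alpha$ with $\alpha\in\mathbb B_l$ is written $[x]_{\mathbb B_l}$.

## 3. Loss functions without spurious minimizers

This section begins with the proof of the main theorem. General finite sets are then handled by a change of variables.

### 3.1. The standard simplex

**Theorem 3.1** ([7, Theorem 4.1]). *For all nonzero real $a_1,\dots,a_n$, every local minimizer of the function $f$ in (1.1) is a global minimizer.*

*Proof.* Differentiating (1.1) and using (1.2), we get

$$
\frac{\partial f}{\partial x_i}
=2x_i\Big[(x_i-a_i)(2x_i-a_i)+\sum_{j\ne i}x_j^2\Big]
=2x_i\Big[\big(\tfrac32x_i-a_i\big)^2+\sum_{j\ne i}x_j^2-\tfrac14x_i^2\Big]. \tag{3.1}
$$

If $0<|x_i|\le|x_j|$ for some $i\ne j$, the last bracket is positive, so $\nabla f(x)\ne0$. Hence every critical point lies on a coordinate axis.

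On the $i$th axis, $f(te_i)=t^2(t-a_i)^2$. The critical points of this function of $t$ are its zeros $0,a_i$ and the strict local maximizer $a_i/2$ between them. So $f$ vanishes at each of its local minimizers, which are therefore global because $f\ge0$. $\square$

The first half of the proof applies to all critical points, so it gives more than was asked.

**Corollary 3.2.** *The critical points of $f$ are exactly the $n+1$ vertices $0,a_1e_1,\dots,a_ne_n$ and the $n$ midpoints $a_ie_i/2$. The Hessian is positive definite at each vertex. At each midpoint it has one negative and $n-1$ positive eigenvalues.*

*Proof.* These points are critical by (3.1), and the proof above excludes all others. The mixed derivatives $4x_jx_l$ ($j\ne l$) vanish on the axes, so $\nabla^2f(te_i)$ is diagonal. Its $j$th diagonal entry is $2(a_j^2+t^2)$ for $j\neq i$. Its $i$th diagonal entry is $2a_i^2$ for $t\in\{0,a_i\}$ and $-a_i^2$ for $t=a_i/2$. $\square$

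**Example 3.3.** Replace each term $x_i^2x_j^2$ of (1.1) by $c_{ij}x_i^2x_j^2$, where $c_{ij}>1/4$. The bracket in (3.1) is still positive when $0<|x_i|\le|x_j|$, so Theorem 3.1 holds with the same proof. For confining the critical points to the axes, the constant $1/4$ is sharp. Indeed, $(2/3,2/3)$ is a critical point of

$$
x_1^2(x_1-1)^2+x_2^2(x_2-1)^2+\tfrac14x_1^2x_2^2 .
$$

### 3.2. Transformed loss functions

Let $S=\{u_1,\dots,u_k\}\subseteq\mathbb R^n$ with $k\ge2$. Let $F$ be the function (1.1) in $k-1$ variables with all $a_i=1$. Its zero set is $\Delta=\{0,e_1,\dots,e_{k-1}\}$.

**Case I: $k\le n+1$.** Put $U=[\,u_1-u_k\ \cdots\ u_{k-1}-u_k\,]$. When $U$ has rank $k-1$, put $U^\dagger=(U^TU)^{-1}U^T$.

**Theorem 3.4** ([7, Theorem 4.2]). *If $\operatorname{rank}U=k-1$, then $F(U^\dagger(x-u_k))$ is a loss function for $S+\operatorname{Null}(U^\dagger)$ without spurious minimizers.*

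*Proof.* The affine map $\psi(x)=U^\dagger(x-u_k)$ sends $S$ onto $\Delta$. So the zero set of $F\circ\psi$ is $\psi^{-1}(\Delta)=S+\operatorname{Null}(U^\dagger)$. Since $\psi$ is surjective, it is open. It therefore sends each local minimizer of $F\circ\psi$ to a local minimizer of $F$, where $F$ vanishes by Theorem 3.1. $\square$

**Case II: $k>n+1$.** Let $\omega(x)\in\mathbb R^{k-1}$ be the vector $[x]_{\mathbb B_0}$ with its constant entry removed. Put

$$
L=[\,\omega(u_1)-\omega(u_k)\ \cdots\ \omega(u_{k-1})-\omega(u_k)\,].
$$

**Corollary 3.5** ([7, Theorem 4.3, Corollary 4.4]). *If $L$ is nonsingular, then $\hat f(z)=F(L^{-1}(z-\omega(u_k)))$ is a loss function for $\omega(S)$ without spurious minimizers, and $\hat f\circ\omega$ is a loss function for $S$.*

*Proof.* Apply Theorem 3.4 to $\omega(S)\subseteq\mathbb R^{k-1}$, for which $U^\dagger=L^{-1}$. The last claim holds because $x_1,\dots,x_n$ are entries of $\omega(x)$, so $\omega$ is injective. $\square$

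As in [7, Corollary 4.4], nothing is asserted about the local minimizers of $\hat f\circ\omega$.

## 4. Loss functions of minimum degree

We turn to the polynomials from which (1.1) is built. For $G\in\mathbb F^{\mathbb B_0\times\mathbb B_1}$, the generating polynomials $\varphi[G,\alpha]$, $\alpha\in\mathbb B_1$, are the entries of

$$
\varphi[G](x)=[x]_{\mathbb B_1}-G^T[x]_{\mathbb B_0}.
$$

For $l=0,1$, let $X_l$ be the matrix with columns $[u_1]_{\mathbb B_l},\dots,[u_k]_{\mathbb B_l}$. When $X_0$ is nonsingular, put $\hat G=X_0^{-T}X_1^T$. Then $X_1=\hat G^TX_0$, which says that $\varphi[\hat G]$ vanishes on $S$.

The next theorem is proved in [7] through commuting matrices, radical ideals and Gröbner bases. Border division alone suffices. The idea is classical (see [3, Proposition 6.4.11] and [8, Propositions 1.9, 1.14]), and we give the argument in full to obtain the degree bound.

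**Theorem 4.1** ([7, Theorem 3.3]). *Suppose $X_0$ is nonsingular. Every $h\in\mathbb F[x]$ that vanishes on $S$ can be written as*

$$
h=\sum_{\alpha\in\mathbb B_1}q_\alpha\,\varphi[\hat G,\alpha],\qquad q_\alpha\in\mathbb F[x],\quad \deg q_\alpha+|\alpha|\le\deg h .
$$

*Consequently, $\varphi[\hat G]$ generates the vanishing ideal of $S$.*

*Proof.* Let $J_d$ be the span of the products $x^\gamma\varphi[\hat G,\alpha]$ with $|\gamma|+|\alpha|\le d$. Let $R_d$ be the span of the $x^\beta$ with $\beta\in\mathbb B_0$ and $|\beta|\le d$. For such a $\beta$, the exponent $\alpha=\beta+e_i$ lies in $\mathbb B_0$ or in $\mathbb B_1$. In the second case, $x^\alpha-\varphi[\hat G,\alpha]\in R_{d+1}$ by (2.1). In both cases $x^\alpha\in J_{d+1}+R_{d+1}$, so

$$
x_i(J_d+R_d)\subseteq J_{d+1}+R_{d+1}.
$$

Since $1\in R_0$, induction gives $\mathbb F[x]_d\subseteq J_d+R_d$ for all $d$.

For $h\neq0$ of degree $d$, we can thus write $h=h_1+b^T[x]_{\mathbb B_0}$ with $h_1\in J_d$ and $b\in\mathbb F^k$. Evaluating on $S$ gives $b^TX_0=0$. Hence $b=0$ and $h\in J_d$. $\square$

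A finite set is the zero set of its vanishing ideal. So for real $S$, the function $\|\varphi[\hat G]\|^2$ is a loss function for $S$. For $S=\{0,a_1e_1,\dots,a_ne_n\}$, it equals (1.1).

## 5. Sets given by noisy samples

In this section, $S$ is known only through a set of samples $T=\{v_1,\dots,v_N\}\subseteq\mathbb F^n$.

### 5.1. The fitting problem

For $1\le i\le n$, define a matrix $A_i(G)$, acting on vectors $w$ indexed by $\mathbb B_0$, by

$$
(A_i(G)w)_\nu=\begin{cases}w_{\nu+e_i}&\text{if }\nu+e_i\in\mathbb B_0,\\ (G^Tw)_{\nu+e_i}&\text{if }\nu+e_i\in\mathbb B_1.\end{cases}
$$

It is the transpose of the multiplication matrix $M_{x_i}(G)$ of [7]. The fitting problem of [7] is

$$
\min_{G\in\mathbb F^{\mathbb B_0\times\mathbb B_1}}\ \vartheta(G)=\frac1N\sum_{j=1}^N\|\varphi[G](v_j)\|^2
\quad\text{s.t.}\quad A_1(G),\dots,A_n(G)\text{ commute}. \tag{5.1}
$$

The role of commutativity is explained by Mourrain [5]. We need only the following standard fact (see [10]).

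**Lemma 5.1.** *A point $z\in\mathbb C^n$ is a zero of $\varphi[G]$ if and only if some $w\ne0$ satisfies $A_i(G)w=z_iw$ for all $i$. In that case one can take $w=[z]_{\mathbb B_0}$.*

*Proof.* The $\nu$th entry of $(z_iI-A_i(G))[z]_{\mathbb B_0}$ is $\varphi[G,\nu+e_i](z)$ if $\nu+e_i\in\mathbb B_1$, and is zero otherwise. So $w=[z]_{\mathbb B_0}$ is a solution exactly when $\varphi[G](z)=0$. Moreover, any solution has $w_{\nu+e_i}=z_iw_\nu$ whenever $\nu\in\mathbb N^n$ and $\nu+e_i\in\mathbb B_0$, since then $\nu\in\mathbb B_0$ by (2.1). Thus every solution equals $w_0[z]_{\mathbb B_0}$. $\square$

### 5.2. Error bounds

For $l=0,1$, let $Y_l$ be the matrix with columns $N^{-1/2}[v_j]_{\mathbb B_l}$. Then

$$
\sqrt{\vartheta(G)}=\|Y_1-G^TY_0\|.
$$

The matrix $H=2Y_0Y_0^{\mathtt H}$ is the sub-Hessian used in [7].

**Theorem 5.2.** *Suppose $X_0$ is nonsingular. There are constants $c,C>0$, depending only on $S$, with the following property. Let $\delta>0$, and assume*

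$$
H\succeq2\delta I,\qquad T\subseteq S+B(0,\epsilon),\qquad 0<\epsilon\le\min\{1,c\sqrt\delta\}.
$$

*Then (5.1) has a minimizer. For every minimizer $G^*$, the complex zero set of $\varphi[G^*]$ consists of $k$ distinct points $u_1^*,\dots,u_k^*\in\mathbb F^n$, and*

$$
\|G^*-\hat G\|\le \frac{C\epsilon}{\sqrt\delta},\qquad \|u_j^*-u_j\|\le \frac{C\epsilon}{\sqrt\delta}\quad(1\le j\le k).
$$

*Proof.* We first bound $G^*-\hat G$ by comparing objective values, as in [7]. By Lemma 5.1, the columns of $X_0$ form a common eigenbasis of the $A_i(\hat G)$, so $\hat G$ is feasible. Let $R>0$ be a Lipschitz constant of $\varphi[\hat G]$ on the balls $B(u_j,1)$. Then $\sqrt{\vartheta(\hat G)}\le R\epsilon$. For every $G$ with $\vartheta(G)\le\vartheta(\hat G)$, the triangle inequality gives

$$
\sqrt\delta\,\|G-\hat G\|\le\|(G-\hat G)^TY_0\|\le\sqrt{\vartheta(G)}+\sqrt{\vartheta(\hat G)}\le2R\epsilon. \tag{5.2}
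$$

This sublevel set is therefore compact. As the feasible set is closed, a minimizer exists, and every minimizer satisfies (5.2).

We next follow the zeros. Choose $\xi\in\mathbb R^n$ such that the numbers $\xi^Tu_j$ are distinct, and put $A(G)=\sum_i\xi_iA_i(G)$. Consider the equations

$$
A(G)w=\lambda w,\qquad w_0=1,\qquad (\lambda,w)\in\mathbb F\times\mathbb F^k .
$$

At $G=\hat G$ they have the $k$ solutions $(\xi^Tu_j,[u_j]_{\mathbb B_0})$. At each of them, the Jacobian in $(\lambda,w)$ is nonsingular. To see this, suppose $(A(\hat G)-\lambda I)\dot w=\dot\lambda w$ and $\dot w_0=0$. Since $\lambda$ is a simple eigenvalue, $\dot\lambda=0$ and $\dot w$ is a multiple of $w$, so $\dot w=0$.

We can thus apply the implicit function theorem over $\mathbb F$, as is usual in eigenvalue perturbation theory (see [2]). It gives smooth solutions $(\lambda_j(G),w^{(j)}(G))$ on a closed ball $\|G-\hat G\|\le\rho$, with the $\lambda_j(G)$ distinct. On this ball define

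$$
u_j(G)=\Big(\big(A_1(G)w^{(j)}(G)\big)_0,\ \dots,\ \big(A_n(G)w^{(j)}(G)\big)_0\Big)\in\mathbb F^n .
$$

These maps are Lipschitz and satisfy $u_j(\hat G)=u_j$. Their values are distinct because $\xi^Tu_j(G)=\lambda_j(G)$.

Let $G$ be a feasible point of the ball. Each $A_i(G)$ commutes with $A(G)$, so it preserves the $k$ eigenlines $\mathbb Cw^{(j)}(G)$. Conversely, a common eigenvector of the $A_i(G)$ is an eigenvector of $A(G)$, so it lies on one of these lines. By Lemma 5.1, the zeros of $\varphi[G]$ are exactly the points $u_j(G)$.

Take $c=\rho/(2R)$. Then $G^*$ lies in the ball by (5.2). The stated bounds follow from (5.2) and the Lipschitz property, with $u_j^*=u_j(G^*)$. $\square$

Fixing $\delta$ and letting $\epsilon\to0$ gives both convergence claims of [7, Theorem 5.2]. The case $\mathbb F=\mathbb R$ gives the remaining claim, that the $k$ zeros are real and distinct. The bound on $G^*-\hat G$ in [7] carries an extra factor $\sqrt N$, which (5.2) avoids.

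## 6. Conclusions

The simplicial loss function has no spurious minimizers because, of two nonzero coordinates, the smaller one is never stationary. One completed square shows this, independently of the parameters $a_i$. The same formula gives all critical points and allows any coupling weights above $1/4$. The companion theorems of [7] follow from border division and from the perturbation of simple eigenvalues.
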